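# Learning a Throughput Percentile without Unimodality: Minimax Regret for Smooth User Throughputs

Claude

*Autonomous unpublished manuscript*

**Summary**

Interference coordination in heterogeneous networks is often tuned online to maximize a low percentile of user throughput. Local search treats this percentile as unimodal, because each user either gains or loses as more subframes are muted. We show that this inference fails. With one parameter, every sufficiently flat Lipschitz curve is, up to an additive constant, the percentile of a population with affine throughputs.

We then determine the minimax regret for $d$ parameters, up to logarithmic factors. We assume a stationary population, $b$ independent users per slot, a horizon $n\ge b^d$, individual throughputs of known smoothness, and a throughput density bounded above everywhere and below near the percentile. For affine throughputs, the regret per slot is $(bn)^{-1/(d+1)}$ if all throughputs are reported, and $(\sqrt b\,n)^{-1/(d+1)}$ if only their empirical percentile is reported. If the report is instead the true percentile plus Gaussian noise of variance $1/b$, the regret per slot is the Lipschitz bandit rate $(bn)^{-1/(d+2)}$. Real samples therefore save exactly one dimension. For affine throughputs and $d=b=1$, the minimax accumulated regret lies between constant multiples of $\sqrt{n\log n}$ and $\sqrt n\log n$.

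**KEYWORDS:** Interference coordination, quantile bandits, minimax regret, online learning

## 1 | INTRODUCTION

In a heterogeneous cellular network, the Almost Blank Subframe (ABS) ratio divides radio resources between macro cells and small cells, and the Cell Range Extension (CRE) bias divides the users. A configuration is commonly judged by the 5th percentile of user throughput.

Alcaraz et al. [1] tune both parameters with a bandit algorithm, Local Exploration with Optimal Stopping (LEOS). Each of its observations is the empirical percentile of a batch of throughputs. The analysis of LEOS requires a unimodal response. This is supported by simulations and by a monotonicity argument: raising the ABS ratio helps one group of users and hurts the other.

That argument is valid for the minimum throughput. A percentile, however, can pass back and forth between the two groups many times. We show that it may have arbitrarily many peaks, and no regularity beyond Lipschitz continuity, even when every user's throughput is a straight line. This suggests that the best accumulated regret for one parameter should be the $n^{2/3}$ of Lipschitz bandits.

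In fact, for such users and under standard density bounds, regret close to $\sqrt n$ is attainable from the same observations that LEOS receives. The reason is that the throughput distribution can be split into scales. A component of scale $w$ varies smoothly over parameter distances of order $w$, so it must be measured at about $1/w$ configurations. Its sampling variance is only of order $w$. These factors cancel, and all scales cost about the same. We turn this observation into an algorithm and prove lower bounds that match it up to logarithms.

Section 2 reviews earlier work. Section 3 gives the model and the counterexample to unimodality. Section 4 describes the algorithm, Section 5 states the bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2 | RELATED WORK AND CONTRIBUTION

### 2.1 | Related Work

Unimodal bandit algorithms [1–4] need a response with a single peak. For Lipschitz responses in $d$ dimensions, the optimal regret per slot is $n^{-1/(d+2)}$, up to logarithms [5, 6]. It improves to $n^{-\beta/(2\beta+d)}$ when the response itself is $\beta$-Hölder [7]. That improvement does not apply here, since a percentile of smooth functions need not be smooth.

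Quantile objectives have been studied for finitely many actions [8] and for continuous action sets [9]. These methods use confidence bounds on individual quantiles together with regularity of the response. To our knowledge, the Lipschitz rate is the best previous guarantee for the class studied here. With affine throughputs, our objective has the same form as portfolio Value-at-Risk, which is known to have multiple local optima [10].

Several of our tools come from elsewhere. Affine users form a random coefficient regression. Its polynomial moments were used in [11], and its connection with the Radon transform in [12]. Our lower bound uses the Fourier slice identity for that transform. Allocating samples across a telescoping sum is the idea of multilevel Monte Carlo [13, 14], although we never observe one user under two configurations. We also use oscillation bounds for empirical processes [15], barycentric spanners [16], optimal design [17], and phased elimination [18].

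### 2.2 | Contribution

Under the assumptions of Section 3:

- We show that monotone users impose no unimodality on the percentile (Proposition 1).
- We find the minimax regret, up to logarithms, for every fixed dimension and smoothness $\beta\ge1$, including its dependence on the batch size $b\le n^{1/d}$ (Theorem 1).
- We show that, for affine users, the empirical percentile of $b$ throughputs is worth $\sqrt b$ individual throughputs, up to logarithms (Theorem 1).
- For affine users and $d=b=1$, we find the minimax regret within a factor $O(\sqrt{\log n})$ and rule out $O(\sqrt n)$ regret (Theorem 2).

## 3 | THE PERCENTILE MAXIMIZATION PROBLEM

### 3.1 | Users and Performance Metric

The configurations, or actions, form the set $\mathcal A=[0,1]^d$. A *user* is a function $x:\mathcal A\to[0,L]$ giving its throughput under each action. A *population* is a probability distribution over users. Fix $\tau\in(0,1)$, for example $\tau=0.05$, and define

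$$F(a,y)=P(x(a)\le y),\qquad Q(a)=\inf\{y:F(a,y)\ge\tau\}.$$

We call $Q$ the *response*. For $1\le\beta\le\infty$, let $\mathcal P_\beta$ contain the populations satisfying two conditions.

**(S) Smoothness.** For finite $\beta$, every user has partial derivatives up to order $q=\lceil\beta\rceil-1$ bounded by $L$. Those of order $q$ are $(\beta-q)$-Hölder with constant $L$. The value $\beta=\infty$ denotes affine users with coefficients bounded by $L$.

**(D) Density.** For each $a$, the law of $x(a)$ has a density bounded by $L$. This density is at least $1/L$ on $[Q(a)-1/L,Q(a)+1/L]$.

The affine case has a direct interpretation. If a user receives fixed rates $r_1$ in protected subframes and $r_0$ in the others, its throughput at ABS ratio $\gamma$ is $\gamma r_1+(1-\gamma)r_0$.

### 3.2 | Problem Formulation

In slot $t=1,\dots,n$, a policy selects $a_t\in\mathcal A$, and $b$ fresh users are drawn independently from a fixed unknown population. We compare three kinds of feedback.

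- **User feedback (U):** all $b$ throughputs at $a_t$.
- **Percentile feedback (P):** only the $k$-th smallest throughput, where $k=\lceil\tau b\rceil$.
- **Gaussian feedback (G):** $Q(a_t)$ plus independent centered Gaussian noise of variance $1/b$.

Feedback P is the performance sample of [1], where $b=1000$. Feedback G idealizes the Gaussian samples used in the experiments of [1].

The regret and minimax regret are

$$R(n)=E\sum_{t=1}^n\Big(\max_aQ(a)-Q(a_t)\Big),\qquad R^*(n)=\inf_{\text{policies}}\ \sup_{\mathcal P_\beta}R(n).$$

Thus we measure regret in the population percentile, whereas [1] uses the mean of its empirical estimate. Policies may randomize and know $n,b,d,\tau,\beta,L$.

Constants $c,C>0$ depend only on $d,\tau,\beta,L$ and may change between occurrences. We assume that $n$ exceeds such a constant and that $b\le n$. We write $\Lambda=\log n$, and $\tilde O$ hides a constant power of $\Lambda$. We also set

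$$c_0=\tfrac12\min(\tau,1-\tau),\qquad \delta=c_0/4,\qquad \nu=\begin{cases}b&\text{under U},\\ \sqrt b&\text{under P},\end{cases}\qquad \rho=\nu/b.$$

### 3.3 | Structure of the Response

By (S), all users share a Lipschitz constant, so $Q$ is Lipschitz. With one parameter, there is no further restriction on its shape.

**Proposition 1.** Let $d=1$ and let $L$ be sufficiently large in terms of $\tau$. For every $(\delta/5)$-Lipschitz function $f$ on $[0,1]$, some population in $\mathcal P_\infty$ has response $Q=f+\text{constant}$. Every user in this population has slope $\delta$ or $-\delta$.

The proof is in Appendix A.1. This does not contradict the unimodal responses simulated in [1]. It shows that their unimodality does not follow from monotonicity of the users.

## 4 | MULTISCALE ELIMINATION

Sections 4.1–4.3 concern feedback U and P.

### 4.1 | Estimation at One Action

Suppose that action $a$ is played for $m$ slots. Under U, let $\hat F$ be the empirical distribution function of the $bm$ throughputs.

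Under P, an observation has distribution function $B(F(a,\cdot))$, where $B(v)=P(\mathrm{Bin}(b,v)\ge k)$. We then set $\hat F=B^{-1}(\hat W)$, where $\hat W$ is the empirical distribution function of the $m$ observations.

**Lemma 1.** There is a constant $C_1$ such that the following holds for $C_1\Lambda\le m\le n^3$, with probability at least $1-n^{-d-4}$. For all $y,y'$ within $c_0\rho/(2L)$ of $Q(a)$, the error $e=\hat F-F(a,\cdot)$ satisfies

$$|e(y)|\le C\sqrt{\frac{\Lambda}{bm}},\qquad |e(y)-e(y')|\le C\left(\sqrt{\frac{|y-y'|\Lambda}{\nu m}}+\frac{\Lambda}{\nu m}\right).\tag{1}$$

Moreover, the $\tau$-quantile of $\hat F$ is within $C\sqrt{\Lambda/(bm)}$ of $Q(a)$.

The proof is in Appendix A.2.

### 4.2 | Decomposition into Scales

Let $Z$ be standard normal, with distribution function $\Phi$. For $w>0$, define

$$F_w(a,r)=E\,F(a,r+wZ)=E\,\Phi\!\left(\frac{r-x(a)}w\right).$$

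By (D), $|F_w-F|\le Lw$. Smoothing in the throughput variable also regularizes the dependence on the action. Below, $\epsilon^{1/\infty}=1$.

**Lemma 2.** Let $1/n\le\epsilon\le1$. On every cube in $\mathcal A$ of side at most $\min(w,\epsilon^{1/\beta})$, and for every $r$, the function $F_w(\cdot,r)$ is uniformly within $C\epsilon$ of a polynomial of degree at most $C\Lambda$.

The proof is in Appendix A.3.

### 4.3 | Estimation on a Set of Actions

Let $S\subset\mathcal A$ be finite. We must estimate $Q$ on $S$ while playing only actions in $S$.

The *direct estimator* with resolution $\epsilon$ partitions $\mathcal A$ into cubes of side between $\epsilon/2$ and $\epsilon$. In each cube meeting $S$, it plays one action of $S$ for $\lceil C_1\Lambda(1+1/(b\epsilon^2))\rceil$ slots. It assigns the estimated quantile to the whole cube. By Lemma 1 and Lipschitz continuity, its error is at most $C\epsilon$ with high probability.

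Put $w_0=\rho/\Lambda$. If $\epsilon\ge w_0$, we use the direct estimator. Otherwise we proceed as follows.

1. Run the direct estimator with resolution $w_0$. This gives a closed confidence interval $K_a$ of length $Cw_0$ for each $Q(a)$.

2. Set $w_j=2^{-j}w_0$ for $0\le j\le J$, where $\epsilon/2<w_J\le\epsilon$. Write $D_0=F_{w_0}$ and $D_j=F_{w_j}-F_{w_{j-1}}$.

3. For each $j$, partition $\mathcal A$ into cubes of side between $h_j/2$ and $h_j=\min(w_j,\epsilon^{1/\beta})$.

4. In each cube, restrict the polynomials of the degree given by Lemma 2 to the points of $S$. Let $v_1,\dots,v_N$ be a basis of this space, so $N\le C\Lambda^d$. Among these points, choose nodes $a_1,\dots,a_N$ maximizing $|\det(v_i(a_l))|$. By Cramer's rule, every $v$ in the space satisfies
$$v(a)=\sum_l\lambda_l(a)v(a_l),\qquad |\lambda_l(a)|\le1.\tag{2}$$

5. Play each level-$j$ node for
$$m_j=\left\lceil C_1\Lambda\left(1+\frac{w_j}{\nu\epsilon^2}\right)\right\rceil$$
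slots. Estimate $D_j$ at that node by substituting $\hat F$ for $F$.

6. Interpolate these estimates using (2), and sum over $j$ to obtain $\tilde F(a,r)$. Let $\hat Q(a)$ minimize $|\tilde F(a,r)-\tau|$ over $r\in K_a$.

**Lemma 3.** For $1/n\le\epsilon\le1$, this procedure satisfies $\max_S|\hat Q-Q|\le C\Lambda^{d+1}\epsilon$ with probability at least $1-n^{-3}$. It uses $\tilde O(H(\epsilon))$ slots, where

$$H(\epsilon)=\epsilon^{-d}+\frac{\epsilon^{-d-1}}{\nu}+\frac{\epsilon^{-2-d/\beta}}b.\tag{3}$$

The proof is in Appendix A.4.

### 4.4 | Action Elimination

The algorithm starts with a grid $S$ of spacing $1/n$ and a target resolution $\bar\epsilon$. For $\epsilon=1/2,1/4,\dots$, as long as $\epsilon\ge\bar\epsilon$, it estimates $Q$ on $S$ from fresh samples. It then removes every action whose estimate is below the largest estimate by more than twice the error bound.

After the last phase, it plays any remaining action. It stops whenever the $n$ slots are exhausted.

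## 5 | PERFORMANCE ANALYSIS

### 5.1 | Worst-Case Populations

The lower bounds hide a small peak in a flat response. In all constructions we omit an additive constant $1$, which makes the throughputs nonnegative.

Let $u$ be uniform on $[0,1]$. Independently, let $s\in\mathbb R^d$ have independent symmetric coordinates, each with a $C^\infty$ density supported on $\delta/(2d)\le|s_i|\le\delta/d$. The *base population* has users

$$x_0(a)=u+\langle s,a\rangle.$$

Since $Es=0$ and $|\langle s,a\rangle|\le\delta$, we have $F(a,y)=y$ on $[\delta,1-\delta]$. Hence $Q\equiv\tau$.

Now choose $z\in\mathcal A$ and a smooth function $G$ supported in $[\tau-\delta,\tau+\delta]$, with $|G'|\le1/2$. Keep the law of $s$, and give $u$ the conditional density

$$1-G'(u+\langle s,z\rangle),\qquad 0\le u\le1.\tag{4}$$

At action $a$, the distribution function decreases by $G_{a-z}$, where

$$G_t(y)=E\,G(y-\langle s,t\rangle).\tag{5}$$

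The perturbation is fully visible at $a=z$, while elsewhere the random slopes blur it.

### 5.2 | Performance Bounds

Define

$$\bar\epsilon=\begin{cases}(bn)^{-\beta/(2\beta+d)}+(bn)^{-1/(d+1)}&\text{under U},\\ (bn)^{-\beta/(2\beta+d)}+(\sqrt b\,n)^{-1/(d+1)}&\text{under P},\\ (bn)^{-1/(d+2)}&\text{under G}.\end{cases}\tag{6}$$

For $\beta=\infty$, the first term under U and P is read as $(bn)^{-1/2}$ and never exceeds the second.

**Theorem 1.** Fix $d\ge1$, $\tau\in(0,1)$ and $\beta\in[1,\infty]$, and let $L$ be sufficiently large in terms of these. For all sufficiently large $n$, all $b\le n^{1/d}$, and each kind of feedback, the minimax regret over $\mathcal P_\beta$ satisfies

$$c\,\bar\epsilon\le\frac{R^*(n)}n\le(\log n)^C\,\bar\epsilon.$$

The lower bound holds even if every user is strictly monotone in every parameter.

The proof is in Appendices A.5 and A.6.

Under U or P with fixed $b$, every $\beta>1$ improves on the Lipschitz exponent. For $d\ge2$, the improvement stops at $\beta=d/(d-1)$. For example, with two parameters the accumulated regret has exponent $3/4$ for Lipschitz users and $2/3$ for all $\beta\ge2$. Under G, smoothness of the users does not improve the exponent.

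**Theorem 2.** Let $d=b=1$ and $\beta=\infty$, with $L$ as in Theorem 1. Under U, which now coincides with P, all sufficiently large $n$ satisfy

$$c\sqrt{n\log n}\le R^*(n)\le C\sqrt n\,\log n.$$

The proof is in Appendix A.7.

Changing the CRE bias moves users between cells, so their throughputs may jump. The next result needs no regularity in that parameter.

**Corollary 1.** Consider a finite set of $M_1$ ABS ratios and $M_2$ CRE biases, with $b,M_2\le n$. Suppose that, for each bias, the population as a function of the ABS ratio belongs to $\mathcal P_\infty$. Under U or P, some policy achieves

$$R(n)=\tilde O\big(\sqrt{M_2n/\nu}+M_2\big),$$

uniformly in $M_1$.

The proof is in Appendix A.5.

## 6 | CONCLUSIONS

Monotone user throughputs do not make their percentile unimodal. For stationary populations satisfying (S) and (D), we have determined, up to logarithms, how well the percentile can be maximized without that assumption. For affine users, the distribution of the observations carries enough information to remove one dimension from the problem, and a Gaussian surrogate discards this information.

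The guarantees are asymptotic, and we have not evaluated the algorithm numerically. The factor $\sqrt{\log n}$ in Theorem 2 remains open. So does the extension to populations that change at unknown times, which is the setting that motivates LEOS.

## APPENDIX A: PROOFS

### A.1 Proof of Proposition 1

Normalize $f(0)=\tau$. The map $\gamma\mapsto f(\gamma)-\delta\gamma$ decreases at a rate between $4\delta/5$ and $6\delta/5$. Therefore

$$G(f(\gamma)-\delta\gamma)=2(f(\gamma)-\tau)$$

defines a $1/2$-Lipschitz function on a subinterval of $[\tau-6\delta/5,\tau]$. It satisfies $G(\tau)=0$ and $|G|\le2\delta/5$. Extend it to a $1/2$-Lipschitz function supported in $[\tau-2\delta,\tau]$.

Give half of the users throughput $u-\delta\gamma$, with $u$ uniform on $[0,1]$. Give the others throughput $u+\delta\gamma$, where $u$ has density $1-G'$ on $[0,1]$. For $y\in[\delta,1-\delta]$,

$$F(\gamma,y)=y-\tfrac12G(y-\delta\gamma).$$

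The density is at least $3/4$ on this interval and at most $5/4$ everywhere. Since $F(\gamma,f(\gamma))=\tau$, we have $Q=f$, and (D) holds for large $L$. □

### A.2 Proof of Lemma 1

We first record some properties of

$$B'(v)=b\binom{b-1}{k-1}v^{k-1}(1-v)^{b-k}.$$

Put $\ell=\log B'$. Since $|k-1-(b-1)\tau|\le1$, we have $|\ell'(\tau)|\le C$, and Stirling's formula gives $B'(\tau)\asymp\sqrt b$. For $|v-\tau|\le c_0$, differentiation gives $-Cb\le\ell''(v)\le-(b-1)$. On this interval,

$$|\ell'(v)|\le C(1+b|v-\tau|),\qquad B'(v)\le C\sqrt b\,e^{-b(v-\tau)^2/2}.\tag{A1}$$

On $I=[\tau-c_0/\sqrt b,\tau+c_0/\sqrt b]$, the same estimates give $B'\asymp\sqrt b$ and $|B''|\le Cb$. Hence the first two derivatives of $B^{-1}$ are $O(b^{-1/2})$ on $B(I)$.

Next, consider $m'\le n^4$ independent samples from a continuous law $W$. With probability at least $1-n^{-d-4}$, every interval $A$ satisfies

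$$|\hat W(A)-W(A)|\le C\left(\sqrt{W(A)\Lambda/m'}+\Lambda/m'\right).\tag{A2}$$

Indeed, apply Bernstein's inequality and a union bound to intervals whose endpoints are quantiles of order $i/m'$. Any other interval lies between two of these, allowing the empty interval, whose masses differ by at most $2/m'$.

Under U, (1) follows from (A2) with $m'=bm$ and from (D).

Under P, write $W=B(F(a,\cdot))$ and $\xi=\hat W-W$. For the values of $y$ in the lemma, $F(a,y)$ lies in the middle half of $I$. Thus $W(y)$ is at distance at least $c$ from the ends of $B(I)$. For large $C_1$, (A2) places $\hat W(y)$ in $B(I)$ too. Taylor's formula then gives

$$e(y)=(B^{-1})'(W(y))\,\xi(y)+O\big(b^{-1/2}\Lambda/m\big).$$

This proves the first bound in (1).

Let $p=|W(y)-W(y')|$, so $p\le\min(1,C\sqrt b\,|y-y'|)$. Subtracting the two expansions and using (A2),

$$|e(y)-e(y')|\le Cb^{-1/2}\left(\sqrt{p\Lambda/m}+p\sqrt{\Lambda/m}+\Lambda/m\right).$$

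Since $p\le\sqrt p$, the second bound follows.

Finally, under either feedback, let $\eta$ be the first bound in (1). As $\rho\ge b^{-1/2}$, large $C_1$ ensures $2L\eta\le c_0\rho/(2L)$. Condition (D) then gives

$$\hat F(Q(a)-2L\eta)<\tau<\hat F(Q(a)+2L\eta).$$

Monotonicity of $\hat F$ proves the quantile bound. □

### A.3 Proof of Lemma 2

Let the cube have center $a_0$ and side $h$. Let $p_x$ be the Taylor polynomial of $x$ at $a_0$ of degree $\lceil\beta\rceil-1$, or $x$ itself in the affine case. On the cube,

$$|x-p_x|\le C\epsilon,\qquad |p_x-x(a_0)|\le Ch.$$

Because $\Phi$ is increasing,

$$F_w(a,r-C\epsilon)\le E\,\Phi\!\left(\frac{r-p_x(a)}w\right)\le F_w(a,r+C\epsilon).$$

The function $F_w(a,\cdot)$ is $L$-Lipschitz. Replacing $x$ by $p_x$ therefore costs at most $C\epsilon$, uniformly in $w$.

Fourier inversion gives $\|\Phi^{(i)}\|_\infty\le E|Z|^{i-1}\le\sqrt{2^i i!}$. Expand $\Phi$ to degree $i-1$ around $(r-x(a_0))/w$. The increment has size at most $Ch/w\le C$, so the remainder is at most $C^i/\sqrt{i!}$. This is below $1/n$ for some $i\le C\Lambda$.

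The expansion is a polynomial in $a$ of degree at most $C\Lambda$, with coefficients bounded uniformly over users. Its expectation is the required polynomial. □

### A.4 Proof of Lemma 3

The procedure forms $\tilde O(n^d)$ estimates $\hat F$. With probability at least $1-n^{-3}$, Lemma 1 holds for all of them. We work on this event.

Since $1/(bw_0^2)\le\Lambda^2$, the direct estimator with resolution $\max(\epsilon,w_0)$ uses $\tilde O(\epsilon^{-d})$ slots. This settles the case $\epsilon\ge w_0$. In the other case, it ensures $Q(a)\in K_a$ for all $a\in S$.

Fix $a\in S$ and $r\in K_a$. Let $a'$ be a level-$j$ node in the cube containing $a$. Then $|r-Q(a')|\le Cw_0$. Since $\rho=\Lambda w_0$, all points $r+wZ$ with $w\le w_0$ lie in the range of Lemma 1 unless $|Z|>c\Lambda$. This exception has probability below $1/n$, and $|e|\le1$ always.

For $j\ge1$, the error in $D_j(a',r)$ is consequently

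$$\big|E_Z[e(r+w_jZ)-e(r+2w_jZ)]\big|\le C\left(\sqrt{\frac{w_j\Lambda}{\nu m_j}}+\frac{\Lambda}{\nu m_j}+\frac1n\right)\le C\epsilon.$$

Here we used $w_j>\epsilon/2$. For $j=0$, the first bound in (1) gives error at most $C\epsilon\sqrt\Lambda$.

By Lemma 2 and (2), interpolating the exact values of $D_j$ has error at most $C\Lambda^d\epsilon$. Interpolation multiplies the sampling errors by at most $C\Lambda^d$. There are $O(\Lambda)$ levels, and $\sum_jD_j=F_{w_J}$ is within $L\epsilon$ of $F$. Hence

$$|\tilde F(a,r)-F(a,r)|\le\eta:=C\Lambda^{d+1}\epsilon\qquad(r\in K_a).$$

As $Q(a)\in K_a$, step 6 gives $|F(a,\hat Q(a))-\tau|\le2\eta$. For large $n$, $K_a$ has length below $1/L$. Thus (D) gives $|\hat Q(a)-Q(a)|\le2L\eta$.

The number of slots in step 5 is

$$\tilde O\left(\sum_j\big(w_j^{-d}+\epsilon^{-d/\beta}\big)\left(1+\frac{w_j}{\nu\epsilon^2}\right)\right).$$

Using $\epsilon/2<w_j\le\rho$ and $\rho/\nu=1/b$ gives (3). □

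### A.5 Proof of the Upper Bound in Theorem 1 and of Corollary 1

Consider U or P. We have $\bar\epsilon\ge1/n$, so there are $O(\Lambda)$ phases. Failures of Lemma 3 contribute $O(1)$ to the expected regret.

If no failure occurs, a best grid action is never removed. Every action played in the phase with resolution $\epsilon$ then has gap $\tilde O(\epsilon)$. That phase costs $\tilde O(\epsilon H(\epsilon))$. Since $\epsilon H(\epsilon)$ is nonincreasing,

$$R(n)=\tilde O\big(\bar\epsilon H(\bar\epsilon)+n\bar\epsilon\big).$$

By (6), the last two terms of $H(\bar\epsilon)$ are each at most $n$. The first is at most $(\nu n)^{d/(d+1)}\le n$, because $n\ge b^d\ge\nu^d$. This proves the bound.

Under G, use the direct estimator with sample means. The same argument applies with $H(\epsilon)=\epsilon^{-d}+\epsilon^{-d-2}/b$.

For Corollary 1, start with all actions and apply Lemma 3, with $d=1$, separately to the survivors at each bias. Eliminate across all biases together. A phase costs $\tilde O(M_2(1+1/(\nu\epsilon)))$. Taking $\bar\epsilon=\sqrt{M_2/(\nu n)}$ proves the claim. □

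### A.6 Proof of the Lower Bound in Theorem 1

We use a standard change of measure. For populations indexed by $z\in\mathcal A$, let $Q_z$ be the response. Let $\mathrm{KL}(a,z)$ be the Kullback–Leibler divergence of the base feedback law at $a$ from the feedback law under population $z$.

**Lemma 4.** Suppose that $Q_z(z)-Q_z(a)\ge\Delta$ whenever $\|a-z\|_\infty>1/8$. If

$$\sup_a\int_{\mathcal A}\mathrm{KL}(a,z)\,dz\le\frac1{8n},$$

then every policy has regret at least $n\Delta/2$ on average over uniform $z$.

*Proof.* Under the base population, the expected fraction of actions within distance $1/8$ of $z$ averages to at most $1/4$. By the chain rule, the average divergence between the laws of the whole history is at most $1/8$. Pinsker's and Jensen's inequalities bound their average total variation distance by $1/4$. Under population $z$, the expected fraction of such actions therefore averages to at most $1/2$. □

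**Affine users.** Use the populations (4), whose users are strictly monotone. For $t\in[-1,1]^d$, the function $G_t$ is supported in $[\tau-2\delta,\tau+2\delta]$ and satisfies $|G_t'|\le1/2$. Hence $Q_z(a)$ lies in this interval. The throughput density is at most $3/2$ everywhere and at least $1/2$ on $[\delta,1-\delta]$. These populations thus belong to $\mathcal P_\beta$ for large $L$. Moreover, if $G(\tau)\ge0$,

$$|Q_z(a)-\tau|\le\|G_{a-z}\|_\infty,\qquad Q_z(z)\ge\tau+\tfrac23G(\tau).\tag{A3}$$

Let $\chi$ be the characteristic function of $s$, which is a Schwartz function. In the lower-bound arguments, hats denote Fourier transforms. By (5) and symmetry, $\hat G_t(\omega)=\hat G(\omega)\chi(\omega t)$. Plancherel's identity and a change of variable in $t$ give

$$\int_{\mathbb R^d}\|G_t^{(i)}\|_2^2\,dt=C\int_{\mathbb R}|\omega|^{2i-d}|\hat G(\omega)|^2\,d\omega,\qquad i=0,1.\tag{A4}$$

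Choose a smooth $\psi$ supported in $[-1,1]$ such that

$$\psi(0)>0,\qquad |\psi'|\le\tfrac12,\qquad |\hat\psi(\omega)|\le C|\omega|^{d+1}.$$

A multiple of the $(d+1)$-th derivative of a suitable bump function has these properties. For $\epsilon\le\delta$, set $G(y)=\epsilon\psi((y-\tau)/\epsilon)$. Then (A4) yields

$$\int\|G_t'\|_2^2\,dt\le C\epsilon^{d+1},\qquad \int\|G_t\|_2^2\,dt\le C\epsilon^{d+3}.\tag{A5}$$

Fourier inversion gives $\|G_t\|_\infty\le C\epsilon^2\int|\epsilon\omega|^{d+1}|\chi(\omega t)|\,d\omega$. Together with $\|G_t\|_\infty\le\epsilon$, this implies

$$\|G_t\|_\infty\le C\epsilon\min\{1,(\epsilon/|t|)^{d+2}\}.\tag{A6}$$

By (A3) and (A6), the gap condition of Lemma 4 holds with $\Delta=c\epsilon$ for small $\epsilon$. It remains to bound the divergence. Write $t=a-z$.

*Feedback U.* Bounding the divergence by the chi-square divergence gives $\mathrm{KL}(a,z)\le2b\|G_t'\|_2^2$. Its average is at most $Cb\epsilon^{d+1}$. We may therefore take $\epsilon=c(bn)^{-1/(d+1)}$.

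*Feedback G.* By (A3), $\mathrm{KL}(a,z)\le(b/2)\|G_t\|_\infty^2$. By (A6), its average is at most $Cb\epsilon^{d+2}$. We may take $\epsilon=c(bn)^{-1/(d+2)}$.

*Feedback P.* Take $\epsilon=c(\sqrt b\,n)^{-1/(d+1)}$. Since $n\ge b^d$, we have $\epsilon\le b^{-1/2}$. The two observation densities agree outside $[\tau-2\delta,\tau+2\delta]$. Inside, they are

$$p_0(y)=B'(y),\qquad p_1(y)=B'(y-G_t(y))(1-G_t'(y)).$$

Put $\lambda=\log(p_1/p_0)$ on this interval, to which both densities give the same mass. Integrating over it,

$$\mathrm{KL}(a,z)=\int p_0(e^\lambda-1-\lambda)\le\frac12\int(p_0+p_1)\lambda^2.$$

The points $y$ and $y-G_t(y)$ both lie in this interval and differ by at most $b^{-1/2}$. If $v$ is either point, the first bound in (A1) gives

$$|\lambda(y)|\le2|G_t'(y)|+C\sqrt b\,\big(1+\sqrt b\,|v-\tau|\big)|G_t(y)|.$$

Use $v=y$ for the integral against $p_0$, and $v=y-G_t(y)$ for the integral against $p_1$. The second bound in (A1) then gives

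$$\mathrm{KL}(a,z)\le C\sqrt b\,\big(\|G_t'\|_2^2+b\|G_t\|_2^2\big).$$

By (A5) and $b\epsilon^2\le1$, the average is at most $C\sqrt b\,\epsilon^{d+1}$, as required.

**Finite smoothness.** It remains to obtain the term $(bn)^{-\beta/(2\beta+d)}$ for finite $\beta$. Take smooth bumps $\kappa$ and $\zeta$ with values in $[0,1]$, supported in $[-1,1]^d$ and $[\tau-\delta,\tau+\delta]$ respectively, with $\kappa(0)=\zeta(\tau)=1$. For $h\le1/8$, replace each base user by

$$x(a)=x_0(a)+\theta(a)\zeta(x_0(a)),\qquad \theta(a)=c_1h^\beta\kappa((a-z)/h).$$

The added term has $\beta$-Hölder norm and first derivatives of size $O(c_1)$. For small $c_1$ and large $L$, condition (S) and strict monotonicity are preserved.

The map $y\mapsto y+\theta(a)\zeta(y)$ is increasing and fixes the complement of $[\tau-\delta,\tau+\delta]$. Hence $Q_z(a)=\tau+\theta(a)$. The density is $1+O(\theta(a))$ on that interval and is unchanged elsewhere. Thus (D) holds, and $\mathrm{KL}(a,z)\le Cb\theta(a)^2$ under U. The same bound holds under P by data processing.

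The average divergence is at most $Cbh^{2\beta+d}$. Lemma 4 applies with $h=c(bn)^{-1/(2\beta+d)}$ and $\Delta=c_1h^\beta$. Taking the larger of the two lower bounds completes the proof. □

### A.7 Proof of Theorem 2

**Lower bound.** We use (4) with a perturbation spread over many scales. With $\psi$ as above, set

$$J=\left\lfloor\tfrac18\log_2n\right\rfloor,\qquad \alpha=\frac{c}{\sqrt{Jn}},\qquad G(y)=\alpha\sum_{j=J+1}^{2J}\psi(2^j(y-\tau)).$$

For large $n$, the support condition holds and $|G'|\le\alpha2^{2J}\le1/2$.

Put $\xi_j(\omega)=2^{-j}|\omega|\,|\hat\psi(2^{-j}\omega)|$. Since $\hat\psi$ is a Schwartz function, $\sum_j\xi_j(\omega)\le C$ uniformly in $\omega$. Also, $\int\xi_j(\omega)\,d\omega/|\omega|=\|\hat\psi\|_1$. By (A4), the average divergence is at most

$$C\int|\omega|\,|\hat G(\omega)|^2\,d\omega\le C\alpha^2\int\Big(\sum_j\xi_j(\omega)\Big)^2\frac{d\omega}{|\omega|}\le C\alpha^2J.$$

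This is below $1/(8n)$ for small $c$.

We have $G(\tau)=\alpha J\psi(0)$. For $|t|>1/8$, the variable $st$ has bounded density, so $\|G_t\|_\infty\le C\|G\|_1\le C\alpha2^{-J}$. By (A3), Lemma 4 applies with $\Delta=c\alpha J$. This gives regret at least $c\sqrt{n\log n}$.

**Upper bound.** We replace the estimator of Section 4.3 by one that shares its samples among all scales. Let $J=\lceil\log_2n\rceil$.

For each $j\ge0$, the Jackson kernel is an even nonnegative trigonometric polynomial of degree at most $2^j$, with integral one and first absolute moment $O(2^{-j})$ [19, Chapter 7]. Substitute $y=L(1+\cos\vartheta)/2$ in $\mathbf 1\{y\le r\}$ and convolve with this kernel. The result is a polynomial $\pi_j(y)$ of degree at most $2^j$, taking values in $[0,1]$ on $[0,L]$, with

$$\int_0^L|\pi_j(y)-\mathbf 1\{y\le r\}|\,dy\le C2^{-j}.$$

Set $g_0=\pi_0$ and $g_j=\pi_j-\pi_{j-1}$. Then $|g_j|\le1$ on $[0,L]$, and (D) gives $E|g_j(x(a))|\le C2^{-j}$. Since users are affine, $Eg_j(x(a))$ is a polynomial in $a$ of degree at most $2^j$.

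Let $v_j(a)$ be the vector of values of a basis for these polynomials restricted to the surviving set $S$. Its dimension is $N_j\le2^j+1$. For a distribution $p$ on $S$, put $V_j=\sum_ap(a)v_j(a)v_j(a)^\top$. Choose $p$ to maximize

$$\sum_{j=0}^J2^{-j}\log\det V_j.$$

The objective is finite at the uniform distribution, so all $V_j$ are invertible at a maximizer. Write $q_j(a)=v_j(a)^\top V_j^{-1}v_j(a)$. Differentiating toward the point mass at any $a\in S$ gives

$$\sum_j2^{-j}q_j(a)\le\sum_j2^{-j}N_j\le C\Lambda.\tag{A7}$$

Play $A\sim p$, observe its throughput $X$, and form

$$Y_{a,r}=\sum_jv_j(a)^\top V_j^{-1}v_j(A)\,g_j(X).$$

Its mean is $E\pi_J(x(a))=F(a,r)+O(1/n)$. The coefficient of $g_j(X)$ has second moment $q_j(a)$, and $E[|g_j(X)g_l(X)|\mid A]\le C2^{-\max(j,l)}$. By Cauchy–Schwarz and (A7),

$$\begin{aligned}EY_{a,r}^2&\le C\sum_{j,l}2^{-|j-l|/2}\sqrt{2^{-j}q_j(a)\,2^{-l}q_l(a)}\\ &\le C\sum_j2^{-j}q_j(a)\le C\Lambda.\end{aligned}$$

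Take the median of $\lceil C\Lambda\rceil$ independent averages, each using $\lceil C\Lambda/\epsilon^2\rceil$ slots. For $\epsilon\ge1/n$, Chebyshev's and Hoeffding's inequalities show that this estimates $F(a,r)$ within $C\epsilon$. By a union bound, this holds with probability at least $1-n^{-3}$ for all $a\in S$ and all $r$ in a grid of spacing $1/n$ in $[0,L]$.

Choose the grid point whose estimate is closest to $\tau$. By (D), it is within $C\epsilon$ of $Q(a)$ when $\epsilon$ is below a constant. For larger $\epsilon$, the same bound follows from boundedness.

An elimination phase now has regret $O(\Lambda^2/\epsilon)$. Stopping at $\bar\epsilon=\Lambda/\sqrt n$ and summing the geometric series gives

$$R(n)\le C\big(\Lambda^2/\bar\epsilon+n\bar\epsilon\big)\le C\sqrt n\,\log n.\qquad\square$$
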